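# LOGISTIC REGRESSION WITH NETWORK STRUCTURE: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the network-based logistic regression (NLR) model, a node is classified from its predictors, its links, and its missing links. The two theorems of Zhang, Pan, Guan, Zhu and Wang (2020) assert that the missing links contribute a negligible variance in a sparse network. We show that both theorems are false as stated, and we prove sharp replacements by conditioning on the node to be classified. For independent and identically distributed predictors, a bounded similarity, and nondegenerate parameters, this gives the limit of every variance ratio in the two theorems. The published conclusions hold exactly when four explicit functions of the node's predictors are almost surely constant. In general, they hold, with rates, once an offset formed from these functions is removed from the missing-link terms. A counterexample is worked out by hand.

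*Key words and phrases:* Classification, law of total variance, logistic regression, sparse network.

## 1. Introduction

Logistic regression (LR) predicts a binary label from the attributes of one individual. When the individuals belong to a network, their links carry further information, and several models have been designed to use it. Robins, Pattison and Elliott (2001) and Mukherjee et al. (2021) let the labels of neighboring nodes interact on a given graph. In the NLR model of Zhang et al. (2020), the graph is itself random, and a link depends on the labels and the similarity of its two ends.

The NLR log-odds consist of a predictor term, four terms for links, and four terms for missing links. Theorems 1 and 2 of Zhang et al. (2020) compare the variances of these terms in two sparsity regimes, and are used to justify discarding the last four. The proofs expand each variance into sums of covariances, once for each regime. We know of no other proof, and of no earlier correction.

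Missing links have also been studied in sparse block models. Decelle et al. (2011) replace them by a mean field, and Yan et al. (2014) extend this treatment to degree-corrected models. The offset used below is the NLR version of that idea. Our other ingredients are familiar as well. Splitting a variance by conditioning on one observation is classical (Hoeffding (1948)), and Graham (2024) uses such decompositions for logistic regression on sparse networks. Our formula for the link terms has the form of a mixed Poisson variance, as the degree distributions in Bollobás, Janson and Riordan (2007) would suggest.

Our aim is a simpler proof of the two theorems. However, **they cannot be proved as printed, because three of their four conclusions are false in general.** We therefore compute the true limits of all four ratios, under the original assumptions and the nondegeneracy needed to define the ratios. This proves the published conclusions whenever they are true in that setting. The argument rests on one observation: given the predictors and label of the target node, each network term is a sum of independent and identically distributed (i.i.d.) variables. No covariance needs to be computed, and one calculation covers all eight terms in both regimes.

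Section 2 describes the model and states the corrected theorems. Section 3 gives counterexamples, which include all three simulation models of Zhang et al. (2020). Section 4 contains closing remarks, and the Appendix contains the proofs.

## 2. Network-based Logistic Regression Model

### 2.1. Model and notation

Node $i$, for $1\le i\le n$, has predictors $X_i\in\mathbb R^p$ and a label $Y_i\in\{0,1\}$. For $i\ne j$, let $a_{ij}$ indicate a link from $i$ to $j$. The labels are independent given the predictors, and the links are independent given the predictors and labels. Their conditional probabilities satisfy

$$
\begin{aligned}
\operatorname{logit}P(Y_i=1\mid X_i)&=X_i^\top\beta,\\
\operatorname{logit}P(a_{ij}=1\mid X_i,X_j,Y_i,Y_j)&=\phi s_{ij}+c_{Y_iY_j}-\gamma\log n .
\end{aligned}\tag{2.1}
$$

We use two conditions.

**(C1)** The $X_i$ are i.i.d., and $s_{ij}=s(X_i,X_j)$ for a measurable function with $|s|\le1$. The law of $X_i$, the function $s$, and the parameters $\beta$, $\phi$, $c_{k_1k_2}$ and $\gamma\in(0,1]$ do not depend on $n$.

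**(C2)** Neither $c_{10}$ nor $c_{01}$ belongs to $\{c_{00},c_{11}\}$.

Condition (C1) is the setting of Zhang et al. (2020), except that the $c_{k_1k_2}$ need not be positive. Condition (C2) is implicit in their statements. Without it, one of the link terms vanishes identically, and both theorems divide by zero.

Write $\sigma^2=\operatorname{var}(X_i^\top\beta)$, $\rho=n^{-\gamma}$, and $m=(n-1)\rho$. Note that $m\ge1/2$ for $n\ge2$.

### 2.2. Prediction using the NLR model

Fix a target node $i$. A link between $i$ and another node $j$ has one of four types $r$, according to its direction and the label of $j$. Table 1 gives these types a common notation, with the index $r$ suppressed in $b_j$, $I_j$ and $w_j$.

Table 1. The four types of link.

| $r$ | $b_j$ | $I_j$ | $w_j$ | $u_{r1}$ | $u_{r0}$ |
|---|---|---|---|---|---|
| 1 | $a_{ij}$ | $Y_j$ | $e^{\phi s_{ij}}$ | $e^{c_{11}}$ | $e^{c_{01}}$ |
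| 2 | $a_{ji}$ | $Y_j$ | $e^{\phi s_{ji}}$ | $e^{c_{11}}$ | $e^{c_{10}}$ |
| 3 | $a_{ij}$ | $1-Y_j$ | $e^{\phi s_{ij}}$ | $e^{c_{10}}$ | $e^{c_{00}}$ |
| 4 | $a_{ji}$ | $1-Y_j$ | $e^{\phi s_{ji}}$ | $e^{c_{01}}$ | $e^{c_{00}}$ |

When $I_j=1$ and $Y_i=y$, the conditional probability that $b_j=1$ is

$$q_{jy}=\frac{\rho u_{ry}w_j}{1+\rho u_{ry}w_j}.$$

By Bayes' formula, the log-odds of $Y_i=1$ given all other variables are $L=X_i^\top\beta+Q_1+\dots+Q_8$, where, for $1\le r\le4$,

$$
Q_r=\sum_{j\ne i}b_jI_j\log\frac{q_{j1}}{q_{j0}},\qquad
Q_{r+4}=\sum_{j\ne i}(1-b_j)I_j\log\frac{1-q_{j1}}{1-q_{j0}}. \tag{2.2}
$$

These are the eight terms of Zhang et al. (2020), in the same order. Their theorems concern the ratios

$$
\tau_1=\frac{\max_r\operatorname{var}(Q_{r+4})}{\min_r\operatorname{var}(Q_r)},\qquad
\tau_2=\frac{\max_r\operatorname{var}(Q_{r+4})}{\sigma^2},\qquad
\tau_3=\frac{\sigma^2}{\min_r\operatorname{var}(Q_r)},
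$$

where $r$ always ranges from 1 to 4. Their Theorem 1 asserts that $\tau_1,\tau_2\to0$ when $\gamma=1$. Their Theorem 2 asserts that $\tau_1,\tau_3\to0$ when $0<\gamma<1$.

### 2.3. Asymptotic results

Taking any $j\ne i$, define

$$
G_r=E(I_jw_j\mid X_i),\qquad \Lambda_r=u_{rY_i}G_r,\qquad
d_r=u_{r1}-u_{r0},\qquad \ell_r=\log\frac{u_{r1}}{u_{r0}}.
$$

The variables $G_r$ and $\Lambda_r$ are positive and bounded, and their laws do not depend on $n$. To first order, $m\Lambda_r$ is the expected number of links of type $r$ at node $i$, given $(X_i,Y_i)$.

**Proposition 1.** *Assume (C1), and let $\varepsilon_n=n^{-1}+n^{-2\gamma}$. For $1\le r\le4$,*

$$
\operatorname{var}(Q_r)=\ell_r^2\{mE(\Lambda_r)+m^2\operatorname{var}(\Lambda_r)\}+O(m^2\rho), \tag{2.3}
$$

$$
Q_{r+4}=-md_rG_r+R_r,\quad\text{where } E(R_r^2)=O(m^2\varepsilon_n). \tag{2.4}
$$

*If (C2) also holds, then $\ell_r^2\operatorname{var}(\Lambda_r)>0$.*

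Appendix A proves this proposition and the next two theorems. Their limits involve the constants

$$
D=\max_r d_r^2\operatorname{var}(G_r),\qquad
V_1=\min_r\ell_r^2\{E(\Lambda_r)+\operatorname{var}(\Lambda_r)\},\qquad
V_2=\min_r\ell_r^2\operatorname{var}(\Lambda_r).
$$

CASE I. ($\gamma=1$) Here $m\to1$, and the expected degree stays bounded.

**Theorem 1.** *Assume (C1), (C2), $\gamma=1$, and $0<\sigma^2<\infty$. As $n\to\infty$, (1) $\tau_1\to D/V_1$, and (2) $\tau_2\to D/\sigma^2$. If each $Q_{r+4}$ is replaced by $Q_{r+4}+md_rG_r$, then both ratios are $O(n^{-1})$.*

CASE II. ($\gamma<1$) Here $m\to\infty$, and the expected degree diverges.

**Theorem 2.** *Assume (C1), (C2), $0<\gamma<1$, and $\sigma^2<\infty$. As $n\to\infty$, (1) $\tau_1\to D/V_2$, and (2) $\tau_3=O(n^{2\gamma-2})\to0$. If each $Q_{r+4}$ is replaced by $Q_{r+4}+md_rG_r$, then the ratio in (1) is $O(\varepsilon_n)$.*

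Under these assumptions, the published conclusion about $\tau_3$ is correct. Each of the other three holds **if and only if $G_1,\dots,G_4$ are almost surely constant**. This is so, for instance, when $\phi=0$. In the constant case the replacement changes no variance, so the stated rates apply to the original ratios.

The error in Zhang et al. (2020) occurs in Step 2 of both of their appendices. There the variable $h_j=\log\{(1-q_{j1})/(1-q_{j0})\}$, with $r=1$, is said to differ from its mean by $o_p(\rho)$. In fact, (A.1) below gives

$$h_j-E(h_j)=-\rho d_1\{w_j-E(w_j)\}+O(\rho^2).$$

Under (C2), this is $o_p(\rho)$ only if $\phi s_{ij}$ is almost surely constant. All the $w_j$ share the argument $X_i$, so summing over $j$ need not average out their fluctuations.

Equation (2.4) also shows how to repair the prediction rule. Keep the offset, and use

$$
S=X_i^\top\beta+\sum_{r=1}^4(Q_r-md_rG_r). \tag{2.5}
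$$

**Corollary 1.** *Assume (C1), and compute $S$ with the true parameters and the true $G_r$. (1) If $1/2<\gamma\le1$, then $E\{(L-S)^2\}\to0$. (2) If $0<\gamma<1$ and (C2) holds, then predicting label 1 exactly when $S>0$ has an error probability tending to zero.*

The proof is in Appendix B.

## 3. Examples

### 3.1. A two-point model

Let $p=1$, let $X_i=\pm1$ with equal probabilities, and use the cosine similarity $s_{ij}=X_iX_j$. Take

$$\beta=\phi=\log3,\qquad c_{11}=c_{00}=\log4,\qquad c_{10}=c_{01}=\log2 .$$

This homophily model meets every assumption of Zhang et al. (2020), including the positivity of the $c_{k_1k_2}$. We have

$$
G_1=G_2=\tfrac38\,3^{X_i}+\tfrac18\,3^{-X_i}=\tfrac56+\tfrac13X_i,\qquad
G_3=G_4=\tfrac56-\tfrac13X_i .
$$

Table 2. The distribution of $\Lambda_r$ in the two-point model.

| $(X_i,Y_i)$ | Probability | $\Lambda_1=\Lambda_2$ | $\Lambda_3=\Lambda_4$ | $\Lambda_1-\Lambda_3$ |
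|---|---|---|---|---|
| $(1,1)$ | $3/8$ | $14/3$ | $1$ | $11/3$ |
| $(1,0)$ | $1/8$ | $7/3$ | $2$ | $1/3$ |
| $(-1,1)$ | $1/8$ | $2$ | $7/3$ | $-1/3$ |
| $(-1,0)$ | $3/8$ | $1$ | $14/3$ | $-11/3$ |

For every $r$, Table 2 gives $E(\Lambda_r)=8/3$ and $\operatorname{var}(\Lambda_r)=47/18$. Also $|\ell_r|=\log2$, $|d_r|=2$, and $\operatorname{var}(G_r)=1/9$, so $D=4/9$. When $\gamma=1$, therefore,

$$
\tau_1\to\frac{8}{95(\log2)^2}\approx0.175,\qquad
\tau_2\to\frac{4}{9(\log3)^2}\approx0.368,
$$

and when $0<\gamma<1$,

$$
\tau_1\to\frac{8}{47(\log2)^2}\approx0.354 .
$$

According to the published theorems, all three limits would be zero.

The difference matters for classification. For $\gamma<1$, Zhang et al. (2020) propose the score $\mathrm{ANLR2}=Q_1+\dots+Q_4$. By (A.4) below,

$$\mathrm{ANLR2}/m=2(\log2)(\Lambda_1-\Lambda_3)+o_p(1).$$

With probability tending to one, this score has the sign of $X_i$. Suppose label 1 is predicted when the score exceeds a nonrandom threshold $t_n$. Up to an event of vanishing probability, the rule errs on the third row of Table 2 if $t_n\ge0$, and on the second row if $t_n<0$. Its error probability is thus at least $1/8-o(1)$ for every choice of thresholds. By Corollary 1, the error probability of (2.5) tends to zero.

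### 3.2. The cosine similarity and the simple matching coefficient

The failure is not special to this example. It occurs broadly for both similarities used by Zhang et al. (2020).

**Proposition 2.** *Assume (C1), (C2), $\beta\ne0$, and one of the following.*

*(a) $s_{ij}=X_i^\top X_j/(\|X_i\|\|X_j\|)$, where $X_i\ne0$ almost surely and the support of $X_i/\|X_i\|$ is the whole unit sphere.*

*(b) $s_{ij}$ is the fraction of coordinates in which $X_i$ and $X_j$ agree, and the support of $X_i$ is $\{0,1\}^p$.*

*Then $D=0$ if and only if $\phi=0$.*

The proof is in Appendix C. The three simulation models of Zhang et al. (2020) satisfy (C2), and have nonsingular Gaussian predictors, the cosine similarity, $\beta\neq0$, and $\phi=\pm2$. By part (a), the published conclusions about $\tau_1$ and $\tau_2$ fail in all three.

## 4. Conclusion

Conditioning on the target node reduces the variance analysis of the NLR model to two moments of a single summand. Under (C1), the missing links contribute the offset $-m\sum_r d_rG_r$, together with a remainder of smaller order than $m$. The offset is constant when similarity has no effect on the links. Otherwise it can vary as much as the link terms do.

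Two questions are not treated here. First, our results use the true parameters, as the original theorems do, and using (2.5) in practice requires estimates of these parameters and of the $G_r$. Second, the labels of all other nodes are taken as known, and it would be useful to allow partially labeled networks.

## Appendix

### Appendix A: Proof of Proposition 1 and Theorems 1 and 2

Steps 1 and 2 prove the proposition, and Step 3 deduces the theorems. Every $O(\cdot)$ has a nonrandom constant that does not depend on $n$ or $j$.

Fix $r$, and let $Z=(X_i,Y_i)$. Given $Z$, the triples $(X_j,Y_j,b_j)$, for $j\ne i$, are i.i.d. Hence so are the summands of each sum in (2.2). Because $w_j\le e^{|\phi|}$, we have $q_{jy}=\rho u_{ry}w_j+O(\rho^2)$ and

$$
h_j:=\log\frac{1-q_{j1}}{1-q_{j0}}=\log\frac{1+\rho u_{r0}w_j}{1+\rho u_{r1}w_j}=-\rho d_rw_j+O(\rho^2). \tag{A.1}
$$

Moreover, $\log(q_{j1}/q_{j0})=\ell_r+h_j$. Since $(X_j,Y_j)$ is independent of $Z$, we have $E(I_jw_j\mid Z)=G_r$, and so

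$$
E(b_jI_j\mid Z)=E(I_jq_{jY_i}\mid Z)=\rho\Lambda_r+O(\rho^2). \tag{A.2}
$$

STEP 1. A summand of $Q_r$ is the indicator $b_jI_j$ multiplied by $\ell_r+O(\rho)$. By (A.2), its first two moments given $Z$ are $\rho\ell_r\Lambda_r+O(\rho^2)$ and $\rho\ell_r^2\Lambda_r+O(\rho^2)$. Adding the $n-1$ summands gives

$$
E(Q_r\mid Z)=m\{\ell_r\Lambda_r+O(\rho)\},\qquad
\operatorname{var}(Q_r\mid Z)=m\{\ell_r^2\Lambda_r+O(\rho)\}. \tag{A.3}
$$

The law of total variance now yields (2.3), because $\Lambda_r$ is bounded and $m\ge1/2$.

Under (C2), both $\ell_r$ and $d_r$ are nonzero. Also $G_r>0$ and $\operatorname{var}(Y_i\mid X_i)>0$ almost surely. Hence

$$
\operatorname{var}(\Lambda_r)\ge E\{\operatorname{var}(\Lambda_r\mid X_i)\}=d_r^2\,E\{G_r^2\operatorname{var}(Y_i\mid X_i)\}>0 .
$$

STEP 2. A summand of $Q_{r+4}$ is $I_jh_j-b_jI_jh_j$, which is $O(\rho)$. By (A.1) and (A.2), its mean given $Z$ is $-\rho d_rG_r+O(\rho^2)$. Therefore, given $Z$, the variable $R_r=Q_{r+4}+md_rG_r$ has mean $O(m\rho)$ and variance $O(n\rho^2)=O(m^2/n)$. Thus $E(R_r^2)=O(m^2\rho^2+m^2/n)$, which is (2.4).

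STEP 3. By (2.4), $R_r/m\to0$ in mean square, so

$$m^{-2}\max_r\operatorname{var}(Q_{r+4})\to D,\qquad m^{-2}\max_r\operatorname{var}(R_r)=O(\varepsilon_n).$$

If $\gamma=1$, then $m\to1$, and (2.3) gives $m^{-2}\min_r\operatorname{var}(Q_r)\to V_1>0$. If $\gamma<1$, then $m\sim n^{1-\gamma}\to\infty$, and the same quantity tends to $V_2>0$. Taking ratios proves every assertion of Theorems 1 and 2. ∎

### Appendix B: Proof of Corollary 1

Since $L-S=\sum_rR_r$, equation (2.4) gives $E\{(L-S)^2\}=O(n^{1-2\gamma}+n^{2-4\gamma})$. This proves (1).

Now let $\gamma<1$. By (A.3),

$$
E\{(Q_r/m-\ell_r\Lambda_r)^2\}=O(m^{-1}+\rho^2)\to0. \tag{A.4}
$$

Also $X_i^\top\beta/m\to0$ in probability. Hence $S/m=H+o_p(1)$, where

$$H=\sum_{r=1}^4G_r(u_{rY_i}\ell_r-d_r).$$

Apply the inequalities $1-1/t<\log t<t-1$ to $t=u_{r1}/u_{r0}\ne1$. They give $u_{r0}\ell_r<d_r<u_{r1}\ell_r$. Thus $H>0$ when $Y_i=1$, and $H<0$ when $Y_i=0$. The law of $H$ does not depend on $n$ and has no atom at zero. Therefore $S$ and $H$ have the same sign with probability tending to one, which proves (2). ∎

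### Appendix C: Proof of Proposition 2

If $\phi=0$, then $G_r=E(I_j)$ is constant, and $D=0$. Suppose instead that $\phi\ne0$ and $D=0$. By (C2), $G_1$ and $G_3$ are almost surely constant. We derive a contradiction in each case.

(a) Let $U=X_j/\|X_j\|$. For a unit vector $v$, define

$$f(v)=E\{(2Y_j-1)e^{\phi v^\top U}\}.$$

Then $f$ is continuous, and $G_1-G_3=f(X_i/\|X_i\|)$. By the support assumption, $f$ is constant on the sphere.

Let $W$ be uniform on the sphere and independent of the data. By orthogonal invariance, every unit vector $u$ satisfies $E(We^{\phi W^\top u})=\kappa u$, where $\kappa=E\{W_1\sinh(\phi W_1)\}\ne0$. Since $E(W)=0$ and $f$ is constant,

$$
0=E\{f(W)W^\top\beta\}=\kappa E\{(2Y_j-1)U^\top\beta\}=\kappa E\{\tanh(X_j^\top\beta/2)\,U^\top\beta\}.
$$

The last integrand is nonnegative, and it is positive whenever $U^\top\beta\ne0$. That event has positive probability, which is a contradiction.

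(b) Let $K$ be the matrix with entries $e^{\phi s(x,x')}$, for $x,x'\in\{0,1\}^p$. It is the $p$th Kronecker power of

$$\begin{pmatrix}e^{\phi/p}&1\\1&e^{\phi/p}\end{pmatrix}.$$

Hence $K$ is invertible, and the vector of ones is an eigenvector. Put $\mu_k(x)=P(X_j=x,Y_j=k)$. Then $G_1=(K\mu_1)(X_i)$ and $G_3=(K\mu_0)(X_i)$. By the support assumption, $K\mu_1$ and $K\mu_0$ are constant vectors, and so $\mu_1$ and $\mu_0$ are constant too. Thus $e^{x^\top\beta}=\mu_1(x)/\mu_0(x)$ is constant on $\{0,1\}^p$, which contradicts $\beta\ne0$. ∎
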